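\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cro}{cr}

\title{Semicircular approximation of $q$-Gaussian systems:\\
the exact order of the free Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a standard $q$-Gaussian $n$-tuple, with $n\geq2$ and $-1<q<1$, and let $S$ be a standard free semicircular $n$-tuple. When $q^2n<1$, the free Stein method bounds their free quadratic Wasserstein distance by $|q|n/\sqrt{1-q^2n}$. We prove that, for all such $n$ and $q$, the distance equals $\min(|q|n,\sqrt n)$ up to absolute constants. As $q^2n\to0$, the known bound can be improved by a factor of exactly $4$ for the distance and exactly $\sqrt3$ for the free Stein discrepancy. For $q^2n\geq1$ and $|q|$ bounded away from $1$, the largest correlation of a coupling has exact order $(q^2n)^{-1/4}$. In particular, $2n-d_W(X,S)^2$ has order $n^{3/4}$ for fixed $q\neq0$. The upper bound on the correlation extends to any two distinct parameters in $(-1,1)$. It implies that two infinite systems with distinct parameters have a compact cross-covariance in every coupling.
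\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 46L54, 46L53, 49Q22.

\section{Introduction}

Stein's method estimates the distance to a reference law by the defect in an integration by parts formula. Ledoux, Nourdin and Peccati \cite{LNP} showed that one such defect, the Stein discrepancy, dominates the quadratic Wasserstein distance to the Gaussian law. In free probability, the discrepancy $\Sigma^*$ was introduced by Fathi and Nelson \cite{FN}, and the distance $d_W$ by Biane and Voiculescu \cite{BV}. The inequality $d_W\leq\Sigma^*$ is due to C\'ebron \cite{C} for one variable and to Diez \cite{Diez} for tuples.

\medskip
A natural test for the multivariate method is given by the $q$-Gaussian, or $q$-semicircular, systems of Bo\.zejko and Speicher \cite{BS,BKS}. Let $X$ be such an $n$-tuple with identity covariance, and let $S$ be the one with $q=0$. Starting from an identity of Shlyakhtenko \cite{Shl}, Fathi and Nelson estimated the discrepancy of $X$, and Diez \cite[Section 9]{Diez} extended the estimate to other covariances. Combined with the transport inequality, it reads
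\begin{equation}\label{known}
d_W(X,S)\leq\Sigma^*(X)\leq\frac{|q|n}{\sqrt{1-q^2n}}\qquad\text{if }q^2n<1.
\end{equation}
The restriction comes from requiring a certain operator to be Hilbert--Schmidt. One might hope to remove it, since Miyagawa and Speicher \cite{MS} proved that conjugate variables exist for all $q$ and $n$. One might also hope to replace $n$ by $\sqrt n$, since the one-variable marginals only give a lower bound of order $|q|\sqrt n$. The aim of this paper is to find out how far \eqref{known} can be improved.

\medskip
A lower bound for $d_W$ has to hold in every tracial von Neumann algebra containing the two tuples. Gangbo, Jekel, Nam and Shlyakhtenko \cite{GJNS} showed how large this class of couplings is. For fixed $n$ and $|q|$ sufficiently small in terms of $n$, there is the monotone transport of Guionnet and Shlyakhtenko \cite{GS}; see \cite{JLS} for its optimality. In infinitely many variables the algebras themselves depend on $q$, by the work of Borst, Caspers, Klisse and Wasilewski \cite{BCKW}, Caspers \cite{Cas}, and Ding and Yang \cite{DY}. These last results concern isomorphisms rather than arbitrary couplings. To our knowledge, the order of $d_W(X,S)$ as a function of both $q$ and $n$ was not known.

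\medskip
We prove in Theorem \ref{th:order} that, for all $n\geq2$ and $-1<q<1$,
\[
\tfrac1{20}\min(|q|n,\sqrt n)\leq d_W(X,S)\leq2\min(|q|n,\sqrt n).
\]
So the order $|q|n$ in \eqref{known} is optimal. The constant is not, and Theorem \ref{th:const} gives the right one: uniformly in $n\geq2$, as $q^2n\to0$,
\[
d_W(X,S)\sim\frac{|q|n}{4},\qquad \Sigma^*(X)\sim\frac{|q|n}{\sqrt3}.
\]

\medskip
Beyond the range of \eqref{known}, approximation breaks down. A free coupling has cost $2n$, and for large $q^2n$ no coupling does much better. Our main result, Theorem \ref{th:main}, determines how much can be gained. If $q^2n\geq1$, then
\begin{equation}\label{main}
\frac{\sqrt{1-|q|}}{5}\,\frac{n^{3/4}}{\sqrt{|q|}}\;\leq\;2n-d_W(X,S)^2\;\leq\;6\,\frac{n^{3/4}}{\sqrt{|q|}}.
\end{equation}
The two sides have the same order as long as $|q|$ stays away from $1$. Thus, however small a fixed $q\neq0$ is, $X$ and $S$ become orthogonal in every coupling as $n\to\infty$, although their marginals are close. The upper bound holds for any two parameters $p\neq q$, with $|p-q|$ in place of $|q|$. We prove its sharpness only when one of the parameters is $0$.

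\medskip
All the lower bounds on the distance come from one exact identity, in which the matrix of $q$-commutators of each system is tested against the other system. This matrix has norm $O(\sqrt n)$. Estimates of this kind go back to the Haagerup-type inequalities of Bo\.zejko \cite{Boz} and Nou \cite{Nou}, but we need a constant independent of $q$.

For the left side of \eqref{main}, we realize $rX$ as a free summand of a standard semicircular system, with $r$ of order $(q^2n)^{-1/4}$. In one variable, non-semicircular free summands of the semicircular law were discovered by Bercovici and Voiculescu \cite{BeV}. The scale $n^{-1/4}$ also occurs, for a different tuple, in Jekel's account \cite{Jek} of OpenAI's example separating the two free entropies. There a cumulant series controls the free Fisher information of $rX+\sqrt{1-r^2}S$ up to that scale. The Wasserstein lower bounds of \cite{Jek} concern random matrix models, and not the Biane--Voiculescu distance.

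\medskip
Lastly, we give two applications. The cross-covariance of two infinite systems with distinct parameters has singular values $O(k^{-1/4})$, and this exponent is optimal when one system is semicircular. For fixed $0<|q|<1$, the maximal tensor norm of $\sum_{i\leq n}x_i\otimes s_i$ has order $n^{3/4}$.

\section{Definitions and notations}

Throughout, $(\mathcal A,\tau)$ is a von Neumann algebra with a faithful normal tracial state, and $p,q\in(-1,1)$. For tuples we write $\langle X,Y\rangle=\sum_i\tau(x_i^*y_i)$ and $\|X\|_2^2=\langle X,X\rangle$. A norm without subscript is an operator norm. We set
\[
\theta=|q|\sqrt n .
\]

The $q$-Fock space over $\mathbb C^n$ has a vacuum vector $\Omega$. Its inner product on tensors of length $k$ is the usual one twisted by $\sum_{\sigma\in S_k}q^{\mathrm{inv}(\sigma)}\sigma$. The creation operators $\ell_i\xi=e_i\otimes\xi$ are bounded and satisfy
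\begin{equation}\label{qccr}
\ell_i^*\ell_j=\delta_{ij}+q\,\ell_j\ell_i^* .
\end{equation}
The vacuum state is a faithful trace on the von Neumann algebra generated by the operators $x_i=\ell_i+\ell_i^*$. The $L^2$ space of this algebra is the Fock space, and
\begin{equation}\label{wick}
\tau(x_{i_1}\cdots x_{i_m})=\sum_{\pi\in\mathcal P_2(m)}q^{\cro(\pi)}\prod_{\{a,b\}\in\pi}\delta_{i_ai_b}.
\end{equation}
Here $\mathcal P_2(m)$ is the set of pairings and $\cro(\pi)$ is the number of crossings. See \cite{BS,BKS} for these facts.

\begin{definition}
A $q$-Gaussian system is a self-adjoint family in some $(\mathcal A,\tau)$ with the moments \eqref{wick}. For $q=0$ it is called a semicircular system and is denoted by $S=(s_i)$.
\end{definition}

Since traces are faithful, the norm of a matrix of polynomials in such a system can be computed on the Fock space.

\begin{definition}[Biane, Voiculescu \cite{BV}]
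A coupling of two self-adjoint $n$-tuples is a realization of their laws in a common $(\mathcal A,\tau)$. The distance $d_W(X,Y)$ is the infimum of $\|X-Y\|_2$ over all couplings.
\end{definition}

This is a metric on laws. For a $q$-Gaussian $n$-tuple $X$ and a $p$-Gaussian $n$-tuple $Y$, we define the maximal correlation by
\begin{equation}\label{rho}
\rho_n(q,p)=\sup_{\text{couplings}}\frac1n\sum_{i=1}^n\tau(x_iy_i),
\qquad\text{so that}\qquad d_W(X,Y)^2=2n\bigl(1-\rho_n(q,p)\bigr).
\end{equation}
The free coupling and the Cauchy--Schwarz inequality give $0\leq\rho_n(q,p)\leq1$.

On $\mathcal A\bar\otimes\mathcal A^{op}$ the product is $(a\otimes b)(c\otimes d)=ac\otimes db$ and the trace is $\tau_2=\tau\otimes\tau$. For a matrix over this algebra, $\|A\|_2^2=\sum_{i,j}\|A_{ij}\|_2^2$, so that $\|A\|_2\leq\sqrt n\|A\|$. The free difference quotients are given on monomials by $\partial_jP=\sum_{P=at_jb}a\otimes b$. The Jacobian of a tuple of polynomials $F=(f_l)$ is the matrix $(\mathcal JF)_{lj}=\partial_jf_l$.

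\begin{definition}[Fathi, Nelson \cite{FN}]
A free Stein kernel for a self-adjoint tuple $F=(f_1,\ldots,f_n)$ is a matrix $A$ over $L^2(\mathcal A\bar\otimes\mathcal A^{op})$ such that
\[
\tau(f_iP(F))=\sum_l\tau_2\bigl(\partial_lP(F)\,A_{li}\bigr)
\]
for all $i$ and all polynomials $P$. The free Stein discrepancy $\Sigma^*(F)$ is the infimum of $\|A-I_n\|_2$ over these kernels.
\end{definition}

Our $A$ is the adjoint of the kernel used in \cite{FN,Diez}, which does not change $\Sigma^*$. We shall use the transport inequality \cite[Lemma 4, with $C=I_n$]{Diez}: for every self-adjoint $n$-tuple $F$,
\begin{equation}\label{WS}
d_W(F,S)\leq\Sigma^*(F).
\end{equation}
It is obtained by integrating Dabrowski's bound \cite{Dab} on the Wasserstein speed of the free Ornstein--Uhlenbeck flow. We need it only for the upper bounds on $d_W$ in Theorems \ref{th:order} and \ref{th:const}.

\section{An operator norm estimate for $q$-commutators}

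We start with two elementary facts on finite families of bounded operators:
\begin{equation}\label{flip}
\bigl\|[a_\alpha^*a_\beta]_{\alpha,\beta}\bigr\|=\Bigl\|\sum_\alpha a_\alpha a_\alpha^*\Bigr\|,
\qquad
\Bigl\|\Bigl[\sum_ja_{j\beta}a_{j\alpha}^*\Bigr]_{\alpha,\beta}\Bigr\|\leq\Bigl\|\sum_{j,\alpha}a_{j\alpha}a_{j\alpha}^*\Bigr\|.
\end{equation}
The first is the $C^*$-identity for a row. The second is the Cauchy--Schwarz inequality applied to $\sum_{j,\alpha,\beta}\langle a_{j\beta}^*\xi_\alpha,a_{j\alpha}^*\eta_\beta\rangle$.

By \eqref{qccr} and \eqref{flip}, the number $\lambda=\|\sum_i\ell_i\ell_i^*\|$ satisfies $\lambda\leq1+|q|\lambda$. Since $x_i^2\leq2\ell_i\ell_i^*+2\ell_i^*\ell_i$, we recover the standard bounds
\begin{equation}\label{row}
\Bigl\|\sum_i\ell_i\ell_i^*\Bigr\|\leq\frac1{1-|q|},\qquad\Bigl\|\sum_ix_i^2\Bigr\|\leq\frac{4n}{1-|q|}.
\end{equation}

\begin{definition}
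For a $q$-Gaussian $n$-tuple $X$ in $\mathcal A$, let $M^X\in M_n(\mathcal A)$ be the self-adjoint matrix whose entry in row $j$ and column $i$ is
\[
M^X_{ji}=x_ix_j-q\,x_jx_i-(1-q)\delta_{ij}.
\]
It acts by left multiplication on $L^2(\mathcal A)^n$, whose elements we view as columns.
\end{definition}

\begin{lemma}\label{lem:norm}
For all $n\geq1$ and $-1<q<1$,
\[
\|M^X\|\leq m_n:=2\sqrt{n+2}+2 .
\]
Moreover $M^XX=V+(1-q^2)X$, where $\langle X,V\rangle=0$ and $\|V\|_2\leq n$.
\end{lemma}

\begin{proof}
We work on the Fock space. Let $c$ be the matrix with entries $c_{ji}=\ell_i\ell_j-q\ell_j\ell_i$. Expanding with \eqref{qccr} gives
\begin{equation}\label{split}
M^X=c+c^*+(1-q^2)\,[\ell_i\ell_j^*]_{j,i}.
\end{equation}
By \eqref{flip} and \eqref{row}, the last term has norm at most $1+|q|\leq2$.

To estimate $c$, we show that its entries satisfy commutation relations of their own. From \eqref{qccr},
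\[
\ell_k^*c_{ji}=(1-q^2)\delta_{ki}\ell_j+q^2c_{ji}\ell_k^* .
\]
We have $c_{lk}^*=\ell_l^*\ell_k^*-q\ell_k^*\ell_l^*$. Applying the last formula twice, and then \eqref{qccr}, we get
\begin{equation}\label{cc}
c_{lk}^*c_{ji}=(1-q^2)\Bigl(\delta_{lj}\delta_{ki}-q\,\delta_{li}\delta_{kj}+q(1-q^2)\delta_{ki}\,\ell_j\ell_l^*\Bigr)+q^4c_{ji}c_{lk}^* .
\end{equation}

First read \eqref{cc} as an identity between matrices with rows $(l,k)$ and columns $(j,i)$. The matrix in parentheses has norm at most $1+|q|+|q|(1+|q|)=(1+|q|)^2$. By \eqref{flip}, the number $\mu=\|\sum_{i,j}c_{ji}c_{ji}^*\|$ therefore satisfies $\mu\leq(1-q^2)(1+|q|)^2+q^4\mu$. Hence
\[
\mu\leq\frac{(1+|q|)^2}{1+q^2}\leq2 .
\]

Next put $l=j$ in \eqref{cc} and sum over $j$:
\begin{equation}\label{cstarc}
(c^*c)_{ki}=(1-q^2)\,\delta_{ki}\Bigl(n-q+q(1-q^2)\sum_j\ell_j\ell_j^*\Bigr)+q^4\sum_jc_{ji}c_{jk}^* .
\end{equation}
Using \eqref{flip} once more, together with $3|q|\leq2(1+q^2)$, we obtain
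\[
\|c\|^2\leq(1-q^2)(n+3|q|)+2q^4\leq n+2 .
\]
This proves the norm estimate.

Finally, $X$ corresponds to the column $(e_i)_i$, and every $c_{ji}^*$ vanishes on tensors of length one. So \eqref{split} gives $M^XX=V+(1-q^2)X$ with $V=cX$. The entries of $V$ are tensors of length three, so $\langle X,V\rangle=0$. By \eqref{cstarc},
\[
\|V\|_2^2=(1-q^2)\,n\,(n-q^3)\leq(1-q^2)(1+q^2)n^2\leq n^2 .\qedhere
\]
\end{proof}

Note for later use that $m_n+1\leq5\sqrt n$ when $n\geq2$.

\section{Lower bounds for the free Wasserstein distance}

This section contains two estimates. The first is useful when the correlation is small, and the second when it is close to $1$.

\begin{theorem}\label{th:corr}
For all $n\geq1$ and all $p\neq q$ in $(-1,1)$,
\[
\rho_n(q,p)\leq3\bigl((p-q)^2n\bigr)^{-1/4}.
\]
\end{theorem}

\begin{theorem}\label{th:order}
Let $n\geq2$ and $-1<q<1$, and let $X$ be a $q$-Gaussian $n$-tuple. Then
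\[
\tfrac1{20}\min(|q|n,\sqrt n)\leq d_W(X,S)\leq2\min(|q|n,\sqrt n).
\]
Moreover $d_W(X,S)\geq(\frac14-\theta)|q|n$.
\end{theorem}

Both rest on the following identity, in which the unknown crossing moment of the coupling cancels.

\begin{lemma}\label{lem:id}
Let $X$ be a $q$-Gaussian and $Y$ a $p$-Gaussian $n$-tuple in the same $(\mathcal A,\tau)$, and put $\Lambda=\sum_ix_iy_i$. Then
\[
\langle X,M^YX\rangle-\langle Y,M^XY\rangle=(q-p)\bigl(\|\Lambda\|_2^2-n\bigr).
\]
\end{lemma}

\begin{proof}
By definition,
\begin{align*}
\langle X,M^YX\rangle&=\sum_{i,j}\tau(x_jy_iy_jx_i)-p\,\tau(\Lambda\Lambda^*)-(1-p)n,\\
\langle Y,M^XY\rangle&=\sum_{i,j}\tau(y_jx_ix_jy_i)-q\,\tau(\Lambda^*\Lambda)-(1-q)n .
\end{align*}
Since $\tau$ is a trace, the two sums agree term by term, and $\tau(\Lambda\Lambda^*)=\tau(\Lambda^*\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:corr}]
Take any coupling and put $r=\tau(\Lambda)/n$. Then $\|\Lambda\|_2^2\geq r^2n^2$. Lemmas \ref{lem:norm} and \ref{lem:id} give $|p-q|(r^2n^2-n)\leq2nm_n$, and so
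\[
|p-q|\,r^2n\leq4\sqrt{n+2}+6 .
\]
For $n\geq3$ the right side is at most $9\sqrt n$. For $n\leq2$ the left side is at most $2n\leq9\sqrt n$. In both cases $r^2\leq9/(|p-q|\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
The upper bound follows from \eqref{known} if $\theta^2\leq1/2$, and from $d_W(X,S)\leq\sqrt{2n}$ otherwise.

For the lower bounds, take any coupling and put $H=X-S$ and $d=\|H\|_2$. Since $\|X\|_2=\|S\|_2$, we have $2\langle X,H\rangle=-2\langle S,H\rangle=d^2$. Expand
\[
\langle S,M^XS\rangle=\langle X,M^XX\rangle-2\,\mathrm{Re}\,\langle M^XX,H\rangle+\langle H,M^XH\rangle ,
\]
and expand $\langle X,M^SX\rangle$ around $S$ in the same way. Lemma \ref{lem:norm} yields
\begin{align*}
\bigl|\langle S,M^XS\rangle-(1-q^2)n\bigr|&\leq2nd+(m_n+1)d^2,\\
\bigl|\langle X,M^SX\rangle-n\bigr|&\leq2nd+(m_n+1)d^2 .
\end{align*}
By Lemma \ref{lem:id} with $p=0$, it follows that
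\begin{equation}\label{step}
|q|\bigl(\|\Lambda\|_2^2-n\bigr)\leq q^2n+4nd+10\sqrt n\,d^2 .
\end{equation}

Now $\Lambda=\sum_is_i^2+\sum_ih_is_i$. The first sum has squared $2$-norm $n^2+n\leq\frac32n^2$. By \eqref{row}, the second has $2$-norm at most $d\,\|\sum_is_i^2\|^{1/2}\leq2\sqrt n\,d$. Therefore
\[
\|\Lambda\|_2^2\geq n^2+n-5n^{3/2}d .
\]
Insert this in \eqref{step}, divide by $n^{3/2}$, and put $\varepsilon=d/\sqrt n$. The result is
\begin{equation}\label{eps}
\theta\Bigl(1-\frac{|q|}n\Bigr)\leq4\varepsilon+5\theta\varepsilon+10\varepsilon^2 .
\end{equation}

If $\varepsilon\leq1/20$, then \eqref{eps} gives $\theta/2\leq\frac92\varepsilon+\theta/4$, so $\varepsilon\geq\theta/18$. Hence $\varepsilon\geq\min(\theta,1)/20$ in all cases, which is the first lower bound.

If $\varepsilon\leq\theta/4$, then \eqref{eps} and $|q|/n\leq\theta$ give $4\varepsilon\geq\theta-3\theta^2$. Hence $\varepsilon\geq\theta/4-\theta^2$ in all cases, which is the second.
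\end{proof}

\section{Discrepancy and sharp constants for small $q^2n$}

We now show that the constant $1/4$ in Theorem \ref{th:order} is attained. In this section the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{th:const}
Let $X$ be a $q$-Gaussian $n$-tuple with $n\geq2$ and $\theta\leq1/2$. Then
\[
d_W(X,S)=\Bigl(\frac14+O(\theta)\Bigr)|q|n,\qquad
\Sigma^*(X)=\Bigl(\frac1{\sqrt3}+O(\theta)\Bigr)|q|n .
\]
\end{theorem}

The proof needs some preparation. Let
\[
\Xi=\sum_{k\geq0}q^k\sum_\alpha\omega_{k,\alpha}\otimes\omega_{k,\alpha}^*,
\]
where $(\omega_{k,\alpha})_\alpha$ is an orthonormal basis of the $n^k$-dimensional space of tensors of length $k$. The series converges in $L^2$, and
\begin{equation}\label{xi}
\Xi=1\otimes1+qR+\Xi',\qquad R=\sum_kx_k\otimes x_k,\qquad\|\Xi'\|_2^2=\sum_{k\geq2}\theta^{2k}.
\end{equation}
The bound \eqref{known} comes from the fact \cite{Shl,FN} that $\Xi I_n$ is a free Stein kernel for $X$:
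\begin{equation}\label{ibp}
\tau(x_jP)=\tau_2(\partial_jP\;\Xi)\qquad\text{for every polynomial $P$ in $X$.}
\end{equation}

For a matrix $B$ over $\mathcal A\bar\otimes\mathcal A^{op}$ and a tuple $F=(f_i)$, we write $\dv B=F$ if
\[
\tau(f_iP)=\sum_j\tau_2(\partial_jP\;\Xi\,B_{ji})
\]
for all $i$ and all polynomials $P$ in $X$. Suppose that $\dv B=F$ and that the $f_i$ are self-adjoint polynomials in $X$. Then the chain rule $\partial_j(P(F))=\sum_l\partial_lP(F)\,\partial_jf_l$ shows that
\begin{equation}\label{kernel}
\mathcal JF\;\Xi\,B\quad\text{is a free Stein kernel for }F .
\end{equation}
Diez \cite[Sections 9 and 10]{Diez} builds kernels for polynomials in $X$ from the inverse of the number operator. We use instead the freedom to add to $B$ a matrix of zero divergence.

Put $w_{ij}=x_ix_j-\delta_{ij}$. Define a self-adjoint tuple $U=(u_i)$ and a matrix $D=D'+D''$ by
\[
u_i=\sum_jx_jx_ix_j-2x_i,\qquad D'_{ji}=w_{ij}\otimes1,\qquad D''_{ji}=1\otimes w_{ji}.
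\]
We also write $R$ for the matrix $RI_n$. Differentiating $U$ gives $\mathcal JU=D+R$.

\begin{lemma}\label{lem:div}
Under the assumptions of Theorem \ref{th:const}:
\begin{enumerate}
\item $\dv I_n=X$, $\ \dv D=2U-2qnX$ and $\dv R=U$;
\item $\|D\|\leq18\sqrt n$ and $\|R\|\leq8\sqrt n$;
\item $\|\mathcal JU\|_2^2=3n^2+2qn$, $\ \langle X,U\rangle=qn^2$ and $\|U\|_2\leq(1+O(\theta))n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first formula is \eqref{ibp}. For the others we use the traciality of $\tau_2$ and the identities
\[
\tau_2((1\otimes a)\Xi)=\tau_2((a\otimes1)\Xi)=\tau(a),\qquad
\tau_2((x_i\otimes a)\Xi)=\tau_2((a\otimes x_i)\Xi)=q\,\tau(x_ia).
\]
Apply \eqref{ibp} to $w_{ij}P$, to $Pw_{ji}$, and (with the index $i$) to $x_jPx_j$. The Leibniz rule gives
\begin{align*}
\tau(x_jw_{ij}P)&=\tau_2(\partial_jP\;\Xi\,D'_{ji})+(\delta_{ij}+q)\,\tau(x_iP),\\
\tau(w_{ji}x_jP)&=\tau_2(\partial_jP\;\Xi\,D''_{ji})+(\delta_{ij}+q)\,\tau(x_iP),\\
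\tau(x_jx_ix_jP)&=\tau_2\bigl(\partial_iP\;\Xi\,(x_j\otimes x_j)\bigr)+2\delta_{ij}\,\tau(x_iP).
\end{align*}
Summing over $j$, we find $\dv D'=\dv D''=U-qnX$ and $\dv R=U$.

(2) Here $|q|\leq1/2$, so $\|\sum_ix_i^2\|\leq8n$ by \eqref{row}. We have $[w_{ij}]_{j,i}=M^X+q\,[w_{ji}]_{j,i}$, and $-1\leq[w_{ji}]_{j,i}\leq8n$ by \eqref{flip}. Thus
\[
\|D'\|\leq5\sqrt n+8|q|n\leq9\sqrt n .
\]
Transposition is a $*$-anti-isomorphism from $M_n(\mathcal A)$ onto $M_n(\mathcal A^{op})$, so $\|D''\|=\|D'\|$. Finally, $R$ is the sum of $\sum_k\ell_k\otimes x_k$ and its adjoint. Writing this operator as a row times a column gives
\begin{equation}\label{min}
\|R\|\leq2\Bigl\|\sum_k\ell_k\ell_k^*\Bigr\|^{1/2}\Bigl\|\sum_kx_k^2\Bigr\|^{1/2}\leq8\sqrt n .
\end{equation}

(3) Since $w_{ij}\Omega=e_i\otimes e_j$, the matrices $D'$, $D''$ and $R$ are mutually orthogonal. Their squared $2$-norms are $n^2+qn$, $n^2+qn$ and $n^2$. Next,
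\[
u_i\Omega=\sum_je_j\otimes e_i\otimes e_j+qn\,e_i .
\]
This gives $\langle X,U\rangle=qn^2$. It also gives $\|u_i\|_2^2\leq n\sum_{\sigma\in S_3}|q|^{\mathrm{inv}(\sigma)}+q^2n^2=(1+O(\theta))n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const}]
For $a,b\in[0,1]$ set
\[
F=X-aqU,\qquad B=(1+2b\theta^2)I_n+bqD-(a+2b)qR .
\]
By Lemma \ref{lem:div}(1), $\dv B=F$. By \eqref{kernel}, the matrix
\[
A=\bigl(I_n-aq(D+R)\bigr)\,\Xi\,B
\]
is a free Stein kernel for $F$. The matrices $qD$ and $qR$ have operator norm $O(\theta)$, and $\|\Xi'I_n\|_2=O(\theta^2\sqrt n)$ by \eqref{xi}. Multiplying out, we get
\begin{equation}\label{expand}
\bigl\|A-I_n-(b-a)qD-(1-2a-2b)qR\bigr\|_2=O(\theta^2\sqrt n)=O(\theta)\,|q|n .
\end{equation}

Take first $a=b=1/4$. Both first order terms in \eqref{expand} vanish, so $\Sigma^*(F)=O(\theta)|q|n$. By \eqref{WS} and Lemma \ref{lem:div}(3),
\[
d_W(X,S)\leq\|X-F\|_2+\Sigma^*(F)\leq\Bigl(\frac14+O(\theta)\Bigr)|q|n .
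\]
The reverse inequality is in Theorem \ref{th:order}.

Take next $a=0$ and $b=1/3$. Then $F=X$, and \eqref{expand} gives
\[
\Sigma^*(X)\leq\frac{|q|}3\sqrt{3n^2+2qn}+O(\theta)|q|n .
\]
Conversely, let $A$ be any free Stein kernel for $X$. Since $\tau_2(\partial_iu_i)=0$,
\[
|q|n^2=|\langle X,U\rangle|=\Bigl|\sum_{i,l}\tau_2\bigl(\partial_lu_i\,(A-I_n)_{li}\bigr)\Bigr|\leq\sqrt{3n^2+2qn}\;\|A-I_n\|_2 .
\]
Both resulting bounds on $\Sigma^*(X)$ equal $(1/\sqrt3+O(\theta))|q|n$.
\end{proof}

\section{Free summands and the optimal correlation for large $q^2n$}

In this section we construct couplings which match Theorem \ref{th:corr} when $p=0$.

\begin{theorem}\label{th:summand}
Let $X=(x_i)$ be a finite or countable $q$-Gaussian system, with $-1<q<1$. Let $(r_i)$ be real numbers, and put $\alpha=\sup_ir_i^2$ and $\beta=(\sum_ir_i^4)^{1/2}$. Suppose that $\beta<\infty$ and
\[
\max(\alpha,|q|\beta)\leq\frac{1-|q|}{100}.
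\]
Then, in some tracial von Neumann algebra containing $X$, there is a centered self-adjoint family $Z=(z_i)$, free from $X$, such that $(r_ix_i+z_i)_i$ is a semicircular system.
\end{theorem}

The conclusion prescribes the free cumulants of $Z$, so the difficulty is to show that they define a positive functional. We write $\bi,\bj,\bk$ for words in the index set, $|\bi|$ for the length of $\bi$, and $\bi^*$ for the reversed word. Joint free cumulants are viewed as a function on nonempty words. For a semicircular system, this function $\kappa^S$ equals $1$ on the words $ii$ and $0$ elsewhere. We refer to \cite{NS} for free cumulants.

\begin{lemma}\label{lem:pos}
Let $\kappa$ be a real function on nonempty words which is invariant under cyclic rotation and reversal, and which vanishes on words of length one. For $a,b\geq1$ consider the matrix
\[
E_{a,b}=\bigl[(\kappa-\kappa^S)(\bi^*\bj)\bigr]_{|\bi|=a,\ |\bj|=b}
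\]
as an operator between $\ell^2$ spaces. If
\begin{equation}\label{crit}
\sum_{a,b\geq1}2^{(a+b)/2}\,\|E_{a,b}\|\leq1,
\end{equation}
then $\kappa$ is the free cumulant function of a self-adjoint family in some $(\mathcal A,\tau)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the unital linear functional on polynomials in self-adjoint indeterminates $t_i$ whose free cumulants are $\kappa$. It is tracial, and its values on the monomials $t_{\bi}$ are real and invariant under reversal. By \eqref{crit} we have $|\kappa|\leq2$, so $|\varphi(t_{\bi})|\leq8^{|\bi|}$. If $\varphi$ is positive, the GNS construction therefore gives bounded operators with the required law; see \cite[Section 5.2]{AGZ}. We prove positivity in two steps.

\smallskip
\emph{Step 1: reduction to a geometric series.} By a kernel we mean a real function of two words, which may be empty. Kernels form an associative algebra under the product
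\[
(K\star L)(\bi,\bj)=\sum_{\bi=\bi_1\bi_2,\ \bj=\bj_1\bj_2}K(\bi_1,\bj_1)\,L(\bi_2,\bj_2).
\]
Its unit $\one$ is the indicator of $(\emptyset,\emptyset)$. If $K$ and $L$ are positive semidefinite, then so is $K\star L$. Indeed, its quadratic form at a finitely supported function $f$ is the quadratic form of $K\otimes L$ at the function $(\bi_1,\bi_2)\mapsto f(\bi_1\bi_2)$.

Let $K(\bi,\bj)=\kappa(\bi^*\bj)$ if both words are nonempty, and $K(\bi,\bj)=0$ otherwise. Put
\[
G=(\one-K)^{-1}=\sum_{k\geq0}K^{\star k}.
\]
Each entry of $G$ is a finite sum.

Consider a noncrossing partition of the word $\bi^*\bj$. Call a block \emph{transversal} if it meets both $\bi^*$ and $\bj$. If all blocks are transversal, they are nested around the cut. They are then of the form $\bi_l^*\bj_l$, for factorizations $\bi=\bi_1\cdots\bi_k$ and $\bj=\bj_1\cdots\bj_k$ into nonempty words. So these partitions contribute $G(\bi,\bj)$ to $\varphi(t_{\bi}^*t_{\bj})$.

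In general, the letters belonging to transversal blocks cut each of the two words into gaps. Every other block lies in a single gap, and the gaps carry arbitrary noncrossing partitions. As in the theory of free Appell polynomials \cite{Ans}, this gives
\[
\varphi(t_{\bi}^*t_{\bj})=\sum_{\bi',\bj'}\Theta(\bi',\bi)\,G(\bi',\bj')\,\Theta(\bj',\bj).
\]
Here $\Theta(j_1\cdots j_b,\bj)$ is the sum of $\varphi(t_{\bk_0})\cdots\varphi(t_{\bk_b})$ over all factorizations $\bj=\bk_0j_1\bk_1\cdots j_b\bk_b$. The same real kernel $\Theta$ occurs on both sides because $\varphi$ is invariant under reversal. It is therefore enough to show that $G$ is positive semidefinite.

\smallskip
\emph{Step 2: a positive resummation.} The kernel $K$ need not be positive, so we write $G$ as another geometric series. Decompose $K=\Delta+E$, where $\Delta$ is the identity matrix on words of length one and $E$ is the symmetric kernel with blocks $E_{a,b}$. Let $N$ be the diagonal kernel with $N(\bi,\bi)=2^{-|\bi|}$. Then $N\star\Delta=2(N-\one)$, and hence
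\[
N\star(\one-K)=\one-L,\qquad\text{where }L=(N-\one)+N\star E .
\]
The kernel $L$ vanishes if either word is empty. For nonempty words,
\[
2^{(|\bi|+|\bj|)/2}L(\bi,\bj)=\delta_{\bi,\bj}+\sum_{\bi=\bk\bi',\ \bj=\bk\bj'}2^{(|\bi'|+|\bj'|)/2}E(\bi',\bj').
\]
Fix $a=|\bi'|$ and $b=|\bj'|$ in the last sum. The corresponding matrix is a direct sum, over the prefixes $\bk$, of copies of $2^{(a+b)/2}E_{a,b}$. By \eqref{crit}, the whole sum is a symmetric matrix of norm at most $1$. So $L$ is positive semidefinite.

Finally, $(\one-L)\star G=N\star(\one-K)\star G=N$. Thus
\[
G=\sum_{k\geq0}L^{\star k}\star N ,
\]
which is an entrywise finite sum of positive semidefinite kernels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:summand}]
Call a pairing connected if the graph whose vertices are its pairs and whose edges are its crossings is connected. The components of a pairing form a noncrossing partition. So \eqref{wick} implies, as in \cite{Leh}, that the family $(r_ix_i)$ has the free cumulants
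\[
\kappa'(i_1\cdots i_m)=\sum_{\pi\in\mathcal P_2(m)\text{ connected}}q^{\cro(\pi)}\prod_{\{u,v\}\in\pi}r_{i_u}^2\,\delta_{i_ui_v}.
\]
We apply Lemma \ref{lem:pos} to $\kappa=\kappa^S-\kappa'$. This function has the required symmetries and vanishes on words of odd length.

Fix $a,b\geq1$ with $a+b=2k$, and fix a connected pairing $\pi$. Up to permutations of tensor factors and the scalar $-q^{\cro(\pi)}$, the contribution of $\pi$ to $E_{a,b}$ is a tensor product over its pairs. A pair with one point on each side of the cut gives the diagonal matrix with entries $r_i^2$, of norm $\alpha$. Any other pair gives the vector $\sum_ir_i^2e_i\otimes e_i$ or its transpose, of norm $\beta$. Since $\pi$ is connected, at least one pair is of the first kind. As $\alpha\leq\beta$, we conclude that
\[
\|E_{a,b}\|\leq\alpha\beta^{k-1}\sum_{\pi\in\mathcal P_2(2k)\text{ connected}}|q|^{\cro(\pi)} .
\]

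Put $t=(1+|q|)/2$ and $\gamma=4/(1-t)=8/(1-|q|)$. A connected pairing has at least $k-1$ crossings, so
\[
|q|^{\cro(\pi)}\leq(|q|/t)^{k-1}\,t^{\cro(\pi)}\leq(2|q|)^{k-1}\,t^{\cro(\pi)}.
\]
The sum of $t^{\cro(\pi)}$ over all of $\mathcal P_2(2k)$ is the $2k$-th moment of one $t$-Gaussian variable. By \eqref{row}, it is at most $\gamma^k$. Our hypothesis gives $\gamma\alpha\leq0.08$ and $4\gamma|q|\beta\leq1/2$. Therefore
\[
\sum_{a,b\geq1}2^{(a+b)/2}\|E_{a,b}\|\leq2\gamma\alpha\sum_{k\geq1}(2k-1)\bigl(4\gamma|q|\beta\bigr)^{k-1}\leq12\gamma\alpha\leq1 .
\]

Lemma \ref{lem:pos} provides a centered family $Z$ with cumulants $\kappa$. We realize it freely from $X$ in a free product. Cumulants of free families add, so $(r_ix_i+z_i)_i$ has the cumulants $\kappa'+\kappa=\kappa^S$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $-1<q<1$ and $q^2n\geq1$. Then
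\[
\frac{\sqrt{1-|q|}}{10}\,(q^2n)^{-1/4}\leq\rho_n(q,0)\leq3\,(q^2n)^{-1/4}.
\]
Equivalently, a $q$-Gaussian $n$-tuple $X$ satisfies \eqref{main}.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:corr}. For the lower bound, let every $r_i$ equal $r=\frac1{10}\sqrt{(1-|q|)/\theta}$. Since $\theta\geq1$,
\[
\alpha=r^2\leq r^2\theta=|q|\beta=\frac{1-|q|}{100}.
\]
Theorem \ref{th:summand} gives a coupling with $s_i=rx_i+z_i$. By freeness, $\tau(x_is_i)=r$. The equivalence with \eqref{main} follows from \eqref{rho}.
\end{proof}

\section{Applications to infinite systems and tensor norms}

The cross-covariance of two infinite systems $(x_i)_{i\geq1}$ and $(y_j)_{j\geq1}$ in $(\mathcal A,\tau)$ is the matrix $T=[\tau(x_iy_j)]$. It is a contraction on the real space $\ell^2$. When the two parameters are equal, every real contraction occurs, as one sees on the Fock space of a larger Hilbert space. Distinct parameters impose a strong restriction. We write $\sigma_k(T)$ for the singular values of $T$ and $\|T\|_4$ for its Schatten $4$-norm.

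\begin{theorem}\label{th:inf}
Let $p\neq q$ in $(-1,1)$.
\begin{enumerate}
\item In every coupling of an infinite $q$-Gaussian system with an infinite $p$-Gaussian system, the cross-covariance $T$ is compact and
\[
\sigma_k(T)\leq3\,|p-q|^{-1/2}\,k^{-1/4}\qquad\text{for all }k\geq1 .
\]
\item If $p=0$, every real operator $T$ with $\max(\|T\|,|q|^{1/2}\|T\|_4)\leq\sqrt{1-|q|}/10$ is the cross-covariance of such a coupling. In particular, for $p=0$ the exponent $1/4$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
For a real vector $a\in\ell^2$ put $x(a)=\sum_ja(j)x_j$. By \eqref{wick} and \eqref{row} the series converges in norm, and orthonormal vectors give a $q$-Gaussian system. The same holds for $y(b)$.

(1) Suppose that $\|Tb\|\geq\sigma\|b\|$ on a $k$-dimensional subspace, with $\sigma>0$. The singular value decomposition of this restriction gives orthonormal families $(a_i)_{i\leq k}$ and $(b_i)_{i\leq k}$ with
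\[
\tau\bigl(x(a_i)y(b_i)\bigr)=\langle a_i,Tb_i\rangle\geq\sigma .
\]
Thus $\sigma\leq\rho_k(q,p)$. Theorem \ref{th:corr} and the max-min principle give compactness and the stated bound.

(2) The operator $T\oplus0$ on $\ell^2\oplus\ell^2$ is compact, and its kernel and cokernel are infinite dimensional. It is therefore diagonal with respect to a suitable pair of real orthonormal bases. Theorem \ref{th:summand} applies to its diagonal entries $r_i$ and gives a coupling with $\tau(x_is_j)=r_i\delta_{ij}$. We return to the original bases and keep the variables indexed by the first summand. The resulting coupling has cross-covariance $T$. For the last assertion, take $T$ diagonal with entries $ck^{-\eta}$, where $\eta>1/4$ and $c>0$ is small.
\end{proof}

The exponent $3/4$ also appears in a tensor norm. For fixed $q$, the row and column argument in \eqref{min} shows that the minimal tensor norm of $\sum_{i\leq n}x_i\otimes s_i$ is at most a constant times $\sqrt n$. For $q=0$ the maximal tensor norm is at least $n$. For $q\neq0$ its order lies strictly between these two.

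\begin{proposition}
Let $X$ be a $q$-Gaussian $n$-tuple with $-1<q<1$ and $q^2n\geq1$. In $C^*(X)\otimes_{\max}C^*(S)$,
\[
\frac{\sqrt{1-|q|}}{10}\,\frac{n^{3/4}}{\sqrt{|q|}}\leq\Bigl\|\sum_{i=1}^nx_i\otimes s_i\Bigr\|\leq\frac7{\sqrt{1-|q|}}\,\frac{n^{3/4}}{\sqrt{|q|}} .
\]
\end{proposition}

\begin{proof}
The law of $S$ is invariant under reversal, so $s_i\mapsto s_i^{op}$ extends to an isomorphism of $C^*(S)$ with its opposite algebra. Given a coupling, left multiplication by $x_i$ and right multiplication by $s_i$ therefore define commuting representations on $L^2(\mathcal A)$. Evaluating at the vector $1$ shows that the norm is at least $n\rho_n(q,0)$. Theorem \ref{th:main} gives the lower bound.

For the upper bound, take any pair of commuting representations and put $\Lambda=\sum_ix_is_i$. This operator is self-adjoint. The computation of Lemma \ref{lem:id}, with commutation in place of traciality, gives
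\[
q\Lambda^2=\sum_{i,j}x_j\bigl(M^S_{ji}+\delta_{ij}\bigr)x_i-\sum_{i,j}s_j\bigl(M^X_{ji}+(1-q)\delta_{ij}\bigr)s_i .
\]
Here $n\geq2$, so $m_n+2\leq6\sqrt n$. By Lemma \ref{lem:norm} and \eqref{row},
\[
|q|\,\|\Lambda\|^2\leq(m_n+2)\,\frac{8n}{1-|q|}\leq\frac{48\,n^{3/2}}{1-|q|}.\qedhere
\]
\end{proof}

\section{Open problems}

The following questions are not settled by our results.
\begin{enumerate}
\item Is the order $n^{-1/4}$ in Theorem \ref{th:corr} attained when $p$ and $q$ are both nonzero? Our construction relies on free deconvolution from a semicircular system.
\item Does $\rho_n(\theta/\sqrt n,0)$ converge as $n\to\infty$ for fixed $\theta>0$? By Theorems \ref{th:const} and \ref{th:main}, a limit would equal $1-\theta^2/32+O(\theta^3)$ near $0$ and would have order $\theta^{-1/2}$ at infinity. Our estimates identify the scale $q^2n\asymp1$, but they do not show a singularity at the exact value $q^2n=1$.
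\item For $q\neq0$ and $p=0$, is the diagonal operator with entries $ck^{-1/4}$ a cross-covariance for some $c>0$? This is the gap between the two parts of Theorem \ref{th:inf}.
\item What is the correct dependence on $1-|q|$ in Theorem \ref{th:main} when $|q|\to1$ as $n\to\infty$?
\end{enumerate}

\end{document}
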